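# Adaptive Wage Setting Revisited

Claude

*Autonomous unpublished manuscript*

### Short Proofs of the Regret Bounds, and a Necessary Correction

## 1. Introduction

### Motivation

- [Gonzalez, 2023] studies a monopsonist who offers wages to $K$ workers in turn. The firm never sees reservation wages, and it sees productivity only after hiring.
- The main theorem there (Theorem 3, here **UB**) gives Tempered Exp3 regret $\mathcal O((\log K)^{1/3}K^{2/3})$ on every sequence of workers.
- Its companion (Theorem 5, here **LB**) says that every policy has regret $\Omega(K^{2/3})$ in some i.i.d. market.
- **UB is false with the source's definition of regret**, which compares the firm with the best wage in $[0,1]$. It therefore cannot be proved as printed. This note refutes it, repairs it, and gives short proofs of the repaired UB and of LB.

### Key Results

**Upper bound**

- UB holds for the unmodified algorithm, every sequence and all positive tuning constants, once an explicit rounding term is added (Theorem A).
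- That term can be dropped against the best grid wage. It can also be dropped against all of $[0,1]$ if no reservation wage exceeds the worker's productivity, or if workers are i.i.d. and reservation wages have a bounded density (Corollary B).
- The proof reads two inequalities off one matrix and uses them in one potential estimate.

**Lower bound**

- LB holds at full strength, and even with $K/5$ in place of $CK^{2/3}$ (Theorem C). The only tool is bounded convergence.
- Hence no policy satisfies the printed UB (Corollary D).
- Under the two conditions on workers above, the exponent $2/3$ is optimal (Theorem E). Nothing earlier depends on this result.

### Literature Review

- **Tempered Exp3.** The source is a slide deck, with no proof of UB and a sketch of LB. The closest full analysis is the one for taxation in [Cesa-Bianchi et al., 2025]. As I recall it, that proof bounds the potential by the learner's estimated welfare, then computes the first and second moments of the estimates separately, with cross terms. Here inequality (6) cancels the importance weights and replaces the second-moment calculation. This shortens the argument within the same method.
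- **Exponential weights.** The potential is from [Auer et al., 2002]. Averaging its one-step change over the sampled action is familiar from partial monitoring [Lattimore and Szepesvári, 2020b].
- **Linear regret.** With no weight on workers' surplus, the model is the first-price auction with bandit feedback of [Cesa-Bianchi et al., 2024]. They identify the obstacle to rounding and prove linear regret (their Theorem 1), as [Cesa-Bianchi et al., 2021] did for bilateral trade. The two-type market below is theirs, up to its location. They hide it at random, count the nodes of a decision tree and apply Yao's principle. I replace all three steps by one limit.
- **The exponent $2/3$.** For smooth auctions, see Theorems 3 and 6 of [Cesa-Bianchi et al., 2024]. Theorem E applies the hidden-bump method of [Kleinberg and Leighton, 2003] and [Kleinberg, 2004] to a variant of the uniform market in [Akerlof, 1970].

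## 2. Set-Up

Worker $i$ has productivity $u_i\in[0,1]$ and reservation wage $v_i\in[0,1]$. Fix a weight $\lambda<1$ on workers' surplus and put $L=1+|\lambda|$. A wage $x\in[0,1]$ produces welfare

$$
\begin{aligned}
S_i(x)&=\mathbb 1(x\ge v_i)(u_i-x)+\lambda(x-v_i)^+\\
&=\mathbb 1(x\ge v_i)(u_i-v_i)-(1-\lambda)(x-v_i)^+ .
\end{aligned}\tag{1}
$$

In particular $|S_i|\le L$.

- **Feedback.** After offering $x_i$, the firm learns whether $x_i\ge v_i$. If so, it also learns $u_i$.
- **Policies.** The offer $x_i$ is a measurable function of earlier feedback and of a random seed independent of the workers.
- **Regret.** For a fixed sequence of workers,
$$
\mathcal R_K=\sup_{x\in[0,1]}\mathcal R_K(x),\qquad \mathcal R_K(x)=\sum_{i=1}^K S_i(x)-\mathbb E\sum_{i=1}^K S_i(x_i).\tag{2}
$$
For workers drawn i.i.d. from $F$, its average is written $\mathbb E_F\mathcal R_K$.

Put $r_K=(\log K)^{1/3}K^{2/3}$. Then UB asserts $\mathcal R_K\le c_4r_K$ for Algorithm 1 below. LB asserts that, for some $C>0$, every policy and horizon admit an $F$ with $\mathbb E_F\mathcal R_K\ge CK^{2/3}$.

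## 3. Algorithmic Bounds

### Algorithm

Let $\mathcal X=\{0,1/B,\dots,1\}$ and $n=B+1$. Write $\bar x$ for the smallest grid wage that is at least $x$. The algorithm is the source's, with arms indexed by their wages.

> **Algorithm 1: Tempered Exp3**
>
> Start with $\widehat G_1=\widehat U_1=0$ on $\mathcal X$. In period $i$:
>
> 1. For $b\in\mathcal X$, set $\widehat S_i(b)=\widehat U_i(b)-b\,\widehat G_i(b)+\frac{\lambda}{B}\sum_{a<b}\widehat G_i(a)$.
> 2. Set $W_i=\sum_b e^{\eta\widehat S_i(b)}$, $\ q_i(b)=e^{\eta\widehat S_i(b)}/W_i$ and $p_i(b)=(1-\gamma)q_i(b)+\gamma/n$.
> 3. Offer $x_i\sim p_i$. On acceptance, add $1/p_i(x_i)$ to $\widehat G(x_i)$ and $u_i/p_i(x_i)$ to $\widehat U(x_i)$. Change nothing else.

The tuning is also the source's, with $B$ rounded to an integer. For any $c_1,c_2,c_3>0$,

$$
\gamma=c_1(\log K/K)^{1/3},\qquad \eta=c_2\gamma^2,\qquad B=\lceil c_3/\gamma\rceil.\tag{3}
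$$

Whenever Algorithm 1 is used, assume $K\ge2$ and $\gamma\le1$, so that it is defined.

### Upper Bound

> **Theorem A: Corrected Adversarial Upper Bound**
>
> There is a constant $c_4$, depending only on $\lambda,c_1,c_2,c_3$, such that for every sequence of workers and every $x\in[0,1]$, Algorithm 1 satisfies
> $$\mathcal R_K(x)\le c_4r_K+D(x),\qquad D(x)=\sum_{i:\ x<v_i\le\bar x}(v_i-u_i).\tag{4}$$

- Rounding $x$ up to the grid hires extra workers. The term $D(x)$ is the surplus that those hires destroy.

### Corollary Upper Bound

> **Corollary B: When the Original Rate Holds**
>
> For Algorithm 1:
>
> (a) $\max_{b\in\mathcal X}\mathcal R_K(b)\le c_4r_K$ on every sequence.
>
> (b) $\mathcal R_K\le c_4r_K$ on every sequence with $u_i\ge v_i$ for all $i$.
>
> (c) $\mathbb E_F\mathcal R_K\le(c_4+\sigma c_1/c_3)\,r_K+\sqrt K$ whenever $V$ has a density bounded by $\sigma$. The dependence of $U$ on $V$ is unrestricted.

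- Every simulation design in Figures 3–6 of the source falls under (b) or (c).

### Lower Bound I

> **Theorem C: Linear Stochastic Lower Bound**
>
> Let $F^\epsilon$ be the market in which $U$ is a fair coin in $\{0,1\}$ and $V=\frac12-\epsilon U$. For every policy and every $K\ge1$,
> $$\liminf_{\epsilon\downarrow0}\ \mathbb E_{F^\epsilon}\mathcal R_K\ge K/4 .$$
> In particular, some $\epsilon>0$ gives regret at least $K/5$, so LB holds with $C=1/5$.

- Only wages in $[\frac12-\epsilon,\frac12)$ separate the two types. These intervals decrease to the empty set.

> **Corollary D: Failure of the Printed Upper Bound**
>
> (a) For every policy and horizon, some fixed sequence has $\mathcal R_K\ge K/5$.
>
> (b) For Algorithm 1 with tuning (3), some single infinite sequence has $\limsup_K\mathcal R_K/K\ge1/4$.

- By (a), no other tuning or algorithm rescues UB. By (b), it does not help to let $c_4$ depend on the infinite sequence.

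### Lower Bound II

> **Theorem E: Lower Bound in Regular Markets**
>
> Let $\alpha=1/(2-\lambda)$ and $\beta=1-\alpha$. For every policy and every $K\ge1$, there is an $F$ with $V$ uniform on $[0,\alpha]$ and $U\ge V$ such that
> $$\mathbb E_F\mathcal R_K\ge\beta^2K^{2/3}/162 .$$

### Corollary Lower Bound

Corollary B and Theorem E together give the following.

> **Corollary F: Near-Optimality Restored**
>
> Algorithm 1 is minimax optimal up to a factor $\mathcal O((\log K)^{1/3})$ over the class in Corollary B(b). The same holds over the class in Corollary B(c), for each fixed $\sigma\ge2-\lambda$.

## 4. Conclusion

- With unrestricted workers and benchmark $[0,1]$, minimax regret is linear in $K$.
- Tempered Exp3 always competes with its grid at the announced rate. Any further loss comes from hires that a nearby wage would have avoided.
- Nonnegative gains from trade, or a bounded density of reservation wages, restore both the rate and its near-optimality.

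## 5. Additional Material

### Upper Bound Proof

**Proof of Theorem A.** Constants in $\mathcal O(\cdot)$ depend only on $\lambda,c_1,c_2,c_3$. By (3),

$$
\frac1B\le\frac{\gamma}{c_3},\qquad n\le\frac{c_3+2}{\gamma},\qquad p_i(a)\ge\frac{\gamma^2}{c_3+2},\qquad \gamma K=c_1r_K .
$$

We first show that $\mathcal R_K(b)\le\mathcal O(\gamma K)$ for $b\in\mathcal X$. Since $\mathcal R_K(b)\le2LK$, we may assume $\gamma\le\frac12$.

*The matrix.* Offering $a$ in period $i$ adds $A_i(a,b)/p_i(a)$ to $\widehat S_i(b)$, where

$$
A_i(a,b)=\mathbb 1(a\ge v_i)\Big[(u_i-a)\,\mathbb 1(b=a)+\frac\lambda B\,\mathbb 1(b>a)\Big].
$$

Exactly $B(b-\bar v_i)^+$ grid wages lie in $[v_i,b)$. Hence each column sums to welfare, up to rounding:

$$
\Big|\sum_aA_i(a,b)-S_i(b)\Big|\le\frac{|\lambda|}{B}=\mathcal O(\gamma).\tag{5}
$$

Also $q_i(a)\le2p_i(a)$ and $B^{-2}\le\gamma^2/c_3^2=\mathcal O(p_i(a))$. Hence the mean square of each row is at most a constant times the probability of drawing that row:

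$$
\sum_bq_i(b)A_i(a,b)^2\le q_i(a)+\frac{\lambda^2}{B^2}=\mathcal O(p_i(a)).\tag{6}
$$

*The potential.* The numbers $z=\eta A_i(a,b)/p_i(a)$ satisfy $|z|\le M:=Lc_2(c_3+2)$, so $e^z\le1+z+e^Mz^2$. Writing $\mathbb E_i$ for expectation given the past,

$$
\begin{aligned}
\mathbb E_i\frac{W_{i+1}}{W_i}
&=\sum_{a,b}p_i(a)q_i(b)\,e^{\eta A_i(a,b)/p_i(a)}\\
&\le1+\eta\sum_bq_i(b)\sum_aA_i(a,b)+e^M\eta^2\sum_a\frac{\sum_bq_i(b)A_i(a,b)^2}{p_i(a)}\\
&\le1+\eta\,\mathbb E_iS_i(x_i)+\mathcal O(\eta\gamma).
\end{aligned}
$$

In the last line, the linear term is bounded using (5) and $\|q_i-p_i\|_1\le2\gamma$. The quadratic term is $\mathcal O(\eta^2n)=\mathcal O(\eta\gamma)$ by (6).

Now apply $\log y\le y-1$ to each ratio and sum over $i$. Since $W_1=n$,

$$
\mathbb E\,\widehat S_{K+1}(b)\le\frac{\mathbb E\log W_{K+1}}{\eta}\le\frac{\log n}{\eta}+\mathbb E\sum_iS_i(x_i)+\mathcal O(\gamma K).
$$

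The left side equals $\sum_i\sum_aA_i(a,b)$, which is within $\mathcal O(\gamma K)$ of $\sum_iS_i(b)$ by (5). Moreover $(\log n)/\eta=\mathcal O(\gamma^{-2}\log K)=\mathcal O(\gamma K)$. Thus $\mathcal R_K(b)\le\mathcal O(\gamma K)$.

*Rounding.* For $x\in[0,1]$, the second line of (1) gives

$$
S_i(x)-S_i(\bar x)\le(v_i-u_i)\,\mathbb 1(x<v_i\le\bar x)+L/B .
$$

Summing yields $\mathcal R_K(x)\le\mathcal R_K(\bar x)+D(x)+\mathcal O(\gamma K)$, which proves (4). $\square$

**Proof of Corollary B.** In (a), $D(b)=0$. In (b), $D(x)\le0$ for all $x$.

For (c), let $N_b=\#\{i:\bar v_i=b\}$, so that $D(x)\le N_{\bar x}$. Each $N_b$ is binomial with mean at most $\sigma K/B$, and the variances sum to at most $K$. Therefore

$$
\mathbb E\max_bN_b\le\frac{\sigma K}{B}+\mathbb E\Big(\sum_b(N_b-\mathbb EN_b)^2\Big)^{1/2}\le\frac{\sigma c_1}{c_3}r_K+\sqrt K .
$$

Apply (4) to each realised sequence and average. $\square$

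### Lower Bound Proof I

**Proof of Theorem C.** Run the policy in all markets $F^\epsilon$, $0\le\epsilon\le\frac12$, with the same coins $u_i$ and the same seed. Let $Z_\epsilon$ be its total welfare.

In $F^0$, (1) gives $S_i(x_i)\le\mathbb 1(x_i\ge\frac12)(u_i-\frac12)$. Since $u_i$ is independent of $x_i$, we have $\mathbb EZ_0\le0$.

Fix the coins and the seed. For all small $\epsilon>0$, none of the $K$ wages offered in $F^0$ lies in $[\frac12-\epsilon,\frac12)$. Any wage outside that interval receives the same feedback in $F^\epsilon$ as in $F^0$. By induction the two runs make the same offers and hires, so $|Z_\epsilon-Z_0|\le|\lambda|\epsilon K$.

Thus $Z_\epsilon\to Z_0$ pointwise, and bounded convergence gives $\mathbb EZ_\epsilon\to\mathbb EZ_0\le0$. But for $\epsilon>0$ the fixed wage $\frac12-\epsilon$ earns $u_i(\frac12+\epsilon)$ in period $i$, which has mean at least $\frac14$. $\square$

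**Proof of Corollary D.** Part (a) follows from Theorem C, because some realised sequence has at least the average regret.

For (b), take independent fair coins $u_i$ and put $v_i=\frac12-2^{-i}u_i$. Among the first $K$ workers, the wage $\frac12-2^{-K}$ hires exactly those with $u_i=1$. It earns at least $\frac12-|\lambda|2^{-i}$ from each, so its expected total is at least $K/4-|\lambda|$.

A grid wage below $\frac12$ is at most $\frac12-\frac1{2B}$. So for $i>\log_2(2B)$, Algorithm 1 hires exactly when $x_i\ge\frac12$, an event independent of $u_i$. By (1), its expected welfare in such a period is at most $\mathbb E(u_i-v_i)=2^{-i-1}$. In each earlier period it is at most $1$.

Averaging over the coins gives $\mathbb E\mathcal R_K\ge K/4-\mathcal O(\log K)$. Since $\mathcal R_K/K\le2L$, the reverse Fatou lemma gives $\mathbb E\limsup_K\mathcal R_K/K\ge\frac14$. Some realisation therefore satisfies (b). $\square$

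### Lower Bound Proof II

Only this proof uses information theory. It needs three textbook facts [Tsybakov, 2009, Section 2.4] [Lattimore and Szepesvári, 2020a, Chapters 14–15]:

- On a finite set, $\mathrm{KL}(P\|Q)\le\sum_y(P(y)-Q(y))^2/Q(y)$.
- **Chain rule.** The divergence between two laws of a finite sequence is the sum of the one-step conditional divergences, averaged under the first law.
- **Pinsker's inequality.** If $0\le N\le K$, then $|\mathbb E_PN-\mathbb E_QN|\le K\sqrt{\mathrm{KL}(P\|Q)/2}$.

**Proof of Theorem E.**

*The markets.* Let $m=\lceil2K^{1/3}\rceil$. Split the middle third of $[\alpha,1]$ into equal intervals $I_1,\dots,I_m$. Let $\phi_j$ be the tent on $I_j$ with slopes $\pm\beta/3$, equal to zero elsewhere. Its height is $h=\beta^2/(18m)$. Put $\phi_0=0$.

Under $F_j$, draw $T$ uniformly from $[0,1]$, set $V=\alpha T$, and draw $U\in\{\alpha,1\}$ with

$$
\mathbb E[U\mid T=s]=\max(\alpha,s)+\phi_j'(s).
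$$

This mean lies in $[\alpha,1]$, so $F_j$ is well defined, and $U\ge\alpha\ge V$.

*Welfare.* Wages above $\alpha$ give the same feedback as $\alpha$ and less welfare. So it suffices to consider wages $\alpha t$ with $t\in[0,1]$. By (1) and $\alpha(2-\lambda)=1$, the mean welfare of such a wage is

$$
\int_0^t\big(\mathbb E[U\mid T=s]-s\big)\,ds=\int_0^t(\alpha-s)^+ds+\phi_j(t).
$$

For $j\ge1$, this equals $\alpha^2/2+h$ at the centre of $I_j$ and is at most $\alpha^2/2$ outside $I_j$. If $N_j$ counts the offers with $t\in I_j$, then

$$
\mathbb E_{F_j}\mathcal R_K\ge h\,(K-\mathbb E_{F_j}N_j).\tag{7}
$$

*Feedback.* A refusal has probability $1-t$. Hires with $U=1$ and with $U=\alpha$ have respective probabilities

$$
\frac1\beta\Big(\int_0^t(s-\alpha)^+ds+\phi_j(t)\Big),\qquad
\frac1\beta\Big(\int_0^t\big(1-\max(\alpha,s)\big)ds-\phi_j(t)\Big).
$$

For $t\notin I_j$, these agree with their values under $F_0$. For $t\in I_j$, the two integrals are at least $\beta^2/18$ and $2\beta^2/9$ respectively. Both probabilities are then at least $\beta/18$, and each differs from its value under $F_0$ by at most $\beta/(18m)$. The one-step divergence is therefore at most $\mathbb 1(t\in I_j)/(9m^2)$.

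*Comparison.* Choose $j\ge1$ with $\mathbb E_{F_0}N_j\le K/m\le K/2$. Let $P_0$ and $P_j$ be the joint laws of the seed and all feedback in the two markets. The chain rule gives

$$
\mathrm{KL}(P_0\|P_j)\le\frac{K}{9m^3}\le\frac1{72}.
$$

By Pinsker's inequality, $\mathbb E_{F_j}N_j\le K/2+K/12\le2K/3$. Since $m\le3K^{1/3}$, (7) gives regret at least $hK/3\ge\beta^2K^{2/3}/162$. $\square$

## 6. Bibliography

[Akerlof, 1970] Akerlof, G. A. (1970). The market for "lemons": Quality uncertainty and the market mechanism. *Quarterly Journal of Economics*, 84(3):488–500.

[Auer et al., 2002] Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

[Cesa-Bianchi et al., 2021] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. (2021). A regret analysis of bilateral trade. In *EC 2021*, pages 289–309. arXiv:2102.08754.

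[Cesa-Bianchi et al., 2024] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. (2024). The role of transparency in repeated first-price auctions with unknown valuations. In *STOC 2024*. Theorem numbers refer to arXiv:2307.09478.

[Cesa-Bianchi et al., 2025] Cesa-Bianchi, N., Colomboni, R., and Kasy, M. (2025). Adaptive maximization of social welfare. *Econometrica*, 93(3):1073–1104.

[Gonzalez, 2023] Gonzalez, C. (2023). Adaptive wage setting: A prior-free theory of adverse selection and monopsony markets. Slides, University of Oxford, June 2023.

[Kleinberg, 2004] Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. In *Advances in Neural Information Processing Systems 17*.

[Kleinberg and Leighton, 2003] Kleinberg, R. and Leighton, T. (2003). The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS 2003*, pages 594–605.

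[Lattimore and Szepesvári, 2020a] Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

[Lattimore and Szepesvári, 2020b] Lattimore, T. and Szepesvári, C. (2020). Exploration by optimisation in partial monitoring. In *COLT 2020*. arXiv:1907.05772.

[Tsybakov, 2009] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
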